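# Gain–loss ratio opportunities and martingale measures on finite scenario trees by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Pınar, Salih and Camcı. It states that a frictionless multi-period market on a finite scenario tree has no λ gain–loss ratio opportunity if and only if it has an equivalent martingale measure whose largest density value is at most λ times its smallest. We minimize the squared drift of prices over a box of state weights and read the remaining drift as a trading strategy. The expected gain of this strategy, less λ times its expected loss, equals the minimum. Hence either the weights give the measure or the strategy is an opportunity. No duality or separation theorem is used. When prices are non-negative, the same argument covers proportional transaction costs.

## 1. Introduction

In an incomplete market, absence of arbitrage leaves many pricing measures and often a wide interval of prices for a contingent claim. Bernardo and Ledoit [1] narrowed the choice by also excluding investments whose expected gain is too large a multiple of their expected loss. They showed, in one period, that this amounts to bounding the ratio of the extreme values of the pricing kernel. Pınar, Salih and Camcı [11, Theorem 2] established the equivalence on finite multi-period scenario trees, in the framework of King [8], and built their price bounds on it. Their theorem is the subject of the present paper.

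The substance of the theorem is the existence of the measure, and the proofs known to us obtain it from a general existence theorem. The proof in [11] forms the dual of a stochastic linear program and appeals to strong duality; see Longarela [10] for linear programming in the single-period case. Biagini and Pınar [2] use Fenchel duality, which allows them to treat general probability spaces, as we do not. One can also apply the Hahn–Banach theorem to the sublinear functional $\lambda\mathbb E[X^+]-\mathbb E[X^-]$, or separate a box of state weights from a subspace. These arguments are brief, but the step that produces the measure is left to the cited theorem.

Our proof contains that step and takes a few lines. We choose state weights, between $1$ and $\lambda$ times the state probabilities, that make the drift of prices as small as possible, and we buy the drift that remains. Wherever this strategy gains, the weight must be at its lower bound. Wherever it loses, the weight must be at its upper bound. Its gain–loss value is therefore the squared length of the drift. The only fact taken from analysis is that a continuous function on a compact box attains its minimum.

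The use of a least squares residual as a certificate is not ours. It is the classical nearest-point idea behind separation theorems, and Dax [4,5,6] developed it into a method for theorems of the alternative, including systems with bounded unknowns. This is the closest earlier work in method. In finance, Lewis [9] obtains a one-period arbitrage from the nearest point of a cone, and Hansen and Jagannathan [7] relate a least squares distance between pricing kernels to a largest pricing error. Rogers [12] and Coelho [3] construct martingale measures by minimizing over portfolios.

Our contribution is the resulting direct proof of the gain–loss theorem, whose hypothesis suits the method particularly well. In the arbitrage theorem and in Farkas' lemma the minimization runs over an unbounded set, and one must prove coercivity or the closedness of a cone. Here it runs over a box, so that step disappears, along with any need to remove redundant assets.

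Section 2 describes the market and writes strategies and martingale measures in terms of the same vectors. Section 3 proves the theorem. Section 4 treats proportional transaction costs, and Section 5 concludes.

## 2. The scenario tree, strategies and martingales

We work in the model of [8,11]. The market evolves on a finite tree with node set $\mathcal N$ and root $0$. The nodes at time $t=0,\dots,T$ form the set $\mathcal N_t$, and the leaves are the nodes of $\mathcal N_T$. We write $\pi(n)$ for the parent of $n$, and $A(n)$ for the set of nodes on the path from the root to $n$, both ends included. The measure $P$ gives each leaf $n$ a probability $p_n>0$.

There are $J$ risky securities and a numéraire. Discounted prices at node $n$ are $Z_n=(1,\bar Z_n)$ with $\bar Z_n\in\mathbb R^J$. A *strategy* is a family of portfolios $\theta_n\in\mathbb R^{J+1}$ that costs nothing and is self-financing:

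$$Z_0\cdot\theta_0=0,\qquad Z_n\cdot(\theta_n-\theta_{\pi(n)})=0\quad(n\neq0).$$

Its *terminal value* $X$ is given by $X_n=Z_n\cdot\theta_n$, $n\in\mathcal N_T$.

**Definition 1.** A probability measure $Q=\{q_n\}_{n\in\mathcal N_T}$ with all $q_n>0$ is an *equivalent martingale measure* if $Z_t=\mathbb E^Q[Z_{t+1}\mid\mathcal N_t]$ for all $t<T$.

By the tower property, this is the same as $\bar Z_t=\mathbb E^Q[\bar Z_T\mid\mathcal N_t]$ for all $t\le T$.

For each leaf $n$, let $a_n\in(\mathbb R^J)^{\mathcal N}$ be the vector whose block at node $m$ is

$$(a_n)_m=\begin{cases}\bar Z_n-\bar Z_m&\text{if } m\in A(n),\\ 0&\text{otherwise.}\end{cases}$$

This block records the profit at leaf $n$ from buying one share of each security at $m$ and keeping it. For positive weights $y=\{y_n\}_{n\in\mathcal N_T}$, define the *drift*

$$d(y)=\sum_{n\in\mathcal N_T}y_na_n .$$

**Lemma 1.**

(a) *The terminal values of strategies are exactly the vectors $X_n=h\cdot a_n$ with $h\in(\mathbb R^J)^{\mathcal N}$.*

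(b) *The measure $Q=y/\sum_n y_n$ is an equivalent martingale measure if and only if $d(y)=0$.*

**Proof.** (a) Call $\theta_m-\theta_{\pi(m)}$ the trade at $m$, the trade at the root being $\theta_0$. The constraints say that each trade has the form $(-\bar Z_m\cdot h_m,\;h_m)$, with $h_m\in\mathbb R^J$ arbitrary. Adding the trades along the path to $n$ gives

$$Z_n\cdot\theta_n=\sum_{m\in A(n)}h_m\cdot(\bar Z_n-\bar Z_m)=h\cdot a_n.$$

(b) Block $m$ of $d(y)$ is $y_m(\mathbb E^Q[\bar Z_T\mid m]-\bar Z_m)$, where $y_m>0$ is the total weight of the leaves $n$ with $m\in A(n)$. □

## 3. Gain–loss ratio opportunities and martingale measures

Fix $\lambda\ge1$. With $X^\pm=\max(\pm X,0)$, put

$$G_\lambda(X)=\mathbb E^P[X^+]-\lambda\,\mathbb E^P[X^-].$$

**Definition 2.** A *λ gain–loss ratio opportunity* is a strategy whose terminal value satisfies $G_\lambda(X)>0$.

In [11], any splitting $X_n=x_n^+-x_n^-$ into non-negative numbers is allowed. This gives the same notion, since adding a common positive amount to both parts cannot increase the criterion.

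**Definition 3.** A probability measure $Q$ with all $q_n>0$ is *λ-compatible to $P$* if $\max_n p_n/q_n\le\lambda\min_n p_n/q_n$, where $n$ ranges over the leaves.

Consider the box

$$B=\{y:\ p_n\le y_n\le\lambda p_n\ \text{ for all } n\in\mathcal N_T\}.$$

A multiple $cQ$ lies in $B$ exactly when $\max_n p_n/q_n\le c\le\lambda\min_n p_n/q_n$. Thus the λ-compatible measures are precisely the normalizations of the points of $B$.

The following is Theorem 2 of [11], where it is stated for $\lambda>1$.

**Theorem 1.** *The market of Section 2 has no λ gain–loss ratio opportunity if and only if there is a martingale measure λ-compatible to $P$.*

**Proof.** *Necessity.* Let $y$ minimize the squared Euclidean norm $|d(y)|^2$ over the compact box $B$. Put $h=d(y)$ and $X_n=h\cdot a_n$. By Lemma 1(a), $X$ is the terminal value of a strategy.

Adding $\varepsilon$ to the single weight $y_n$ changes $|d(y)|^2$ by

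$$|h+\varepsilon a_n|^2-|h|^2=2\varepsilon X_n+\varepsilon^2|a_n|^2 .$$

If $X_n\ne0$, this is negative for all small $\varepsilon$ of sign opposite to $X_n$, so every such move must leave $B$. Hence

$$y_n=p_n\ \text{ if } X_n>0,\qquad y_n=\lambda p_n\ \text{ if } X_n<0. \tag{1}$$

Consequently,

$$G_\lambda(X)=\sum_{n\in\mathcal N_T}y_nX_n=h\cdot d(y)=|d(y)|^2. \tag{2}$$

If there is no opportunity, then $d(y)=0$. By Lemma 1(b), the normalization of $y\in B$ is a λ-compatible martingale measure.

*Sufficiency.* A λ-compatible martingale measure has a multiple $y\in B$, and $d(y)=0$ by Lemma 1(b). For any terminal value $X_n=h\cdot a_n$, the bounds $p_n\le y_n\le\lambda p_n$ give

$$G_\lambda(X)\le\sum_{n\in\mathcal N_T}y_nX_n=h\cdot d(y). \tag{3}$$

The right-hand side is zero, so there is no opportunity. □

We make two remarks. First, the proof also identifies the best opportunity when one exists. Inequality (3) holds for every $h$ and every $y\in B$. Together with (2) and the Cauchy–Schwarz inequality, it yields

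$$\max_{|h|\le1}G_\lambda\big((h\cdot a_n)_n\big)=\min_{y\in B}|d(y)|.$$

When this value is positive, the maximum is attained by the minimal drift scaled to unit length.

Second, the theorem gives the limiting value of λ studied in [1] and [11, Section 4]. Suppose that an equivalent martingale measure exists and that some terminal value is non-zero. Every non-zero terminal value then takes both signs, so we may define $\lambda^*$ as the supremum of $\mathbb E^P[X^+]/\mathbb E^P[X^-]$ over these values. We have $\lambda^*\ge1$, because $-X$ is a terminal value whenever $X$ is. Opportunities are absent exactly when $\lambda\ge\lambda^*$. Theorem 1 therefore gives

$$\lambda^*=\min_Q\frac{\max_n q_n/p_n}{\min_n q_n/p_n},$$

where $Q$ ranges over the equivalent martingale measures.

**Example 1.** Take the one-period market of [11, Example 1], in which a stock priced at $10$ moves to $20$, $15$ or $7.5$ with equal probabilities. Only the root block of the drift can be non-zero, and it equals $10y_1+5y_2-2.5y_3$.

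For $\lambda<6$, its square is minimized over $B$ at $y=(1,1,\lambda)/3$, where the drift is $h=5(6-\lambda)/6>0$. Buying $h$ shares gives $G_\lambda=h(15-2.5\lambda)/3=h^2$, in agreement with (2). For $\lambda\ge6$, the point $y=(1,1,6)/3$ lies in $B$ and has zero drift. It gives the martingale measure $(1/8,1/8,3/4)$.

## 4. Proportional transaction costs

Assume now that $\bar Z_n\ge0$ at every node, and fix $\eta,\zeta\in[0,1)$. As in [11, Section 6], a share of security $j$ costs $(1+\eta)Z_m^j$ at node $m$ and sells for $(1-\zeta)Z_m^j$.

A strategy starts with no holdings. At each node $m$ it buys $b_m\in\mathbb R_+^J$ shares and sells $s_m\in\mathbb R_+^J$ shares, settling both in the numéraire. Its terminal value is again $X_n=Z_n\cdot\theta_n$, and opportunities are as in Definition 2. The next result is Theorem 5 of [11], with the sign assumption on prices made explicit.

**Theorem 2.** *The market with non-negative prices and costs $\eta,\zeta$ has no λ gain–loss ratio opportunity if and only if some measure $Q$ that is λ-compatible to $P$ satisfies*

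$$(1-\zeta)\bar Z_t\le\mathbb E^Q[\bar Z_T\mid\mathcal N_t]\le(1+\eta)\bar Z_t\qquad(t\le T-1). \tag{4}$$

**Proof.** Redefine $a_n\in(\mathbb R^{2J})^{\mathcal N}$ to have the block

$$\big(\bar Z_n-(1+\eta)\bar Z_m,\ \ (1-\zeta)\bar Z_m-\bar Z_n\big)$$

at each $m\in A(n)$, and zero blocks elsewhere. Again let $d(y)=\sum_n y_na_n$. Adding trades along paths shows that the terminal values are exactly the vectors $X_n=h\cdot a_n$ with $h=(b_m,s_m)_m\ge0$.

Let $Q$ be the normalization of $y$. Block $m$ of $d(y)$ is

$$y_m\big(\mathbb E^Q[\bar Z_T\mid m]-(1+\eta)\bar Z_m,\ \ (1-\zeta)\bar Z_m-\mathbb E^Q[\bar Z_T\mid m]\big).$$

At a leaf this is $-y_m(\eta\bar Z_m,\zeta\bar Z_m)\le0$. Hence (4) holds if and only if $d(y)\le0$.

For necessity, let $y$ minimize $|d(y)^+|^2$ over $B$, the positive part being taken coordinatewise. Put $h=d(y)^+\ge0$ and $X_n=h\cdot a_n$. The function $u\mapsto(u^+)^2$ has derivative $2u^+$, so the partial derivative of the objective in $y_n$ is $2X_n$. Minimality gives (1) as before, and therefore

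$$G_\lambda(X)=h\cdot d(y)=|d(y)^+|^2.$$

If there is no opportunity, then $d(y)\le0$, which is (4).

For sufficiency, take a multiple $y\in B$ of $Q$. Then $d(y)\le0$, and (3) gives $G_\lambda(X)\le h\cdot d(y)\le0$ for every $h\ge0$. □

## 5. Conclusions

On a finite scenario tree, the gain–loss theorem follows from a single least squares problem over a box. If the minimum is zero, the minimizer gives a λ-compatible martingale measure. If it is positive, the residual is a λ gain–loss ratio opportunity. Replacing the drift by its positive part gives the corresponding theorem for non-negative prices and proportional transaction costs. Finiteness of the tree is used to obtain the minimizer, and for general probability spaces we refer to [2].
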